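\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Three Nested Matchings]{Feature Selection at the Parametric Rate Using Three Nested Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph-based feature selection algorithm of Ghosh et al.\ attaches a minimum Euclidean matching to each node of a tree of features, and tests the nodes separately for a difference among $K$ distributions. We ask how weak a difference these matchings can locate when $K$ and the dimension $d$ are fixed. No test based on a single matching has nontrivial power when the densities differ by a relative amount $o(n^{-1/4})$. Nested matchings are jointly far more informative. Suppose that $d\ge3$ and that the densities are bounded away from zero and infinity on $[0,1]^d$. We prove that the unweighted matchings of a leaf and two of its ancestors determine the ranks of the leaf's feature in polynomial time, up to reversal and an average error $o(n)$. The matchings of any tree, with at most one added, then give a selection rule with power tending to one and asymptotic familywise error control at every signal size $\gg n^{-1/2}$, provided each marginal signal is comparable to the joint one. This rate is optimal even for procedures that see the raw data.
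\end{abstract}

\maketitle

\section{Introduction}

When several populations differ in distribution, one usually wants to know which of the measured features are responsible. Nonparametric methods answer this question without a model, but they may need large samples to do so. This paper studies how small a difference can be located by methods built from minimum matchings.

The crossmatch test of Rosenbaum \cite{rosen} pairs up the pooled observations at minimum total Euclidean length, and counts the pairs that join different samples. Arias-Castro and Pelletier \cite{acp} proved its consistency, and Mukherjee et al.\ \cite{mukherjee} extended it to $K$ samples through their MCM and MMCM tests. Ghosh et al.\ \cite{gfs} combined these tests with the hierarchical scheme of Meinshausen \cite{meins}. Their graph-based feature selection (GFS) algorithm descends a tree of feature sets, computing one matching and one $p$-value at each node it visits. Theorem 1 of \cite{gfs} states that, in fixed dimension and with a consistent test, the power tends to one and the familywise error rate (FWER) is at most $\alpha+o(1)$. It gives no rate, and it leaves the choice of test open.

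The known rates for sparse geometric graphs are slow. Bhattacharya \cite{bb1} showed that the usual edge-count tests, including the crossmatch test, have zero Pitman efficiency. For nearest-neighbor tests with a fixed number of neighbors, he found detection thresholds that are polynomially larger than $n^{-1/2}$, and equal to $n^{-1/4}$ in dimensions up to eight \cite{bb2}. Kanekar \cite{kanekar} extended this analysis to a growing number of neighbors.

We show that GFS is limited in the same way whatever matching test it uses, but that the matchings on its tree are not. Throughout, $K$ and $d$ are fixed.
\begin{enumerate}
\item If the densities differ by a relative amount $o(n^{-1/4})$, then each single matching is asymptotically uniform in total variation, and GFS has power at most $\alpha+o(1)$ (Theorem \ref{lower}).
\item If the densities are bounded above and below on $[0,1]^d$, then the matchings of any three sets $\{j\}\subsetneq C_2\subsetneq C_3$ determine the ranks of feature $j$, up to reversal and an average error $o(n)$ (Theorem \ref{ranks}). No edge lengths or class labels are used, and the other features may be pure noise.
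\item For such densities and $d\ge3$, the matchings of any tree, with at most one added, achieve the guarantee of \cite{gfs} for all signals $\gg n^{-1/2}$, provided each marginal signal is comparable to the joint one (Theorem \ref{select}).
\end{enumerate}
For a signal of size $\theta$, the sample size needed therefore drops from at least order $\theta^{-4}$ to the optimal order $\theta^{-2}$.

The first statement is a routine strengthening of the known inefficiency, and the second is the main result. Geometry has been recovered from unweighted graphs before \cite{hsj,js,vla}, but in those works the degrees grow with $n$. Here the degree is three. The only one of the three matchings that is specific to feature $j$ pairs consecutive order statistics, and it does not show how the pairs are ordered. We know of no earlier result in which a bounded number of minimum Euclidean matchings attains the rate $n^{-1/2}$.

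The main step shows that the union of the three matchings expands inside every thin slab of the sample space. Since a minimum matching is a global optimizer, we avoid any appeal to its locality and use only exchanges of two edges. The supporting tools are standard: a packing argument of the kind used for $2$-optimal tours \cite{ckt}, the disjointness inequality of \cite{et}, and ball growing \cite{awerbuch}.

Section \ref{sec:meth} describes the procedure, and Section \ref{sec:theory} states and proves the three theorems. Section \ref{sec:ex} gives examples and comparisons with the Kruskal--Wallis and likelihood ratio tests. Section \ref{sec:disc} discusses limitations. The Appendix contains the technical lemmas.

\section{Methodology}\label{sec:meth}

Let $F_1,\ldots,F_K$ be distributions on $\R^d$ with densities $f_1,\ldots,f_K$, which may change with $n$. We observe independent rows $X_u=(X_{u1},\ldots,X_{ud})$ for $u\in[n]$. Row $u$ has a known class $c(u)$ and distribution $F_{c(u)}$. We assume that $n$ is even and that the class proportions $p_i=n_i/n$ have positive limits. Write $\bar F=\sum_ip_iF_i$, with density $\bar f$, and write $F_{[j]}$ for the $j$th marginal distribution function of $F$.

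For nonempty $C\subseteq[d]$, let $M_C$ be the perfect matching of $[n]$ with minimum total Euclidean length in the coordinates $C$. It is almost surely unique, and it is uniformly distributed when $F_1=\cdots=F_K$. A \emph{matching test} at $C$ is a possibly randomized function of the unweighted graph $M_C$ and the class labels, whose asymptotic level is correct when $M_C$ is uniform. The MCM and MMCM tests are examples.

GFS uses a binary tree $\mathcal T$ whose root is $[d]$ and whose leaves are the singletons, each internal node being the disjoint union of its children. Starting at the root, it tests node $C$ at level $\alpha|C|/d$ and continues below $C$ only after a rejection. In particular, it selects nothing unless the root is rejected at level $\alpha$. We allow $\mathcal T$ to depend on the data in any way.

\begin{definition}
A \emph{chain} for feature $j$ is a triple $\{j\}=C_1\subsetneq C_2\subsetneq C_3\subseteq[d]$. Its graph is the $3$-regular multigraph $G=M_{C_1}\cup M_{C_2}\cup M_{C_3}$ on $[n]$.
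\end{definition}

Suppose that $d\ge3$. Each leaf of $\mathcal T$ forms a chain with its parent and grandparent, unless it is a child of the root. There is at most one such leaf $\{j\}$. For it we use the chain $\{j\}\subset\{j,j'\}\subset[d]$ with any $j'\ne j$, which requires one additional matching.

\begin{alg}[Rank recovery]\label{alg1}
The input is the graph $G$ of a chain and an integer $N\ge3$. The output is a vector $\hat z\in[0,1]^n$. All ties are broken using a uniformly random ordering of the rows.
\begin{enumerate}
\item Draw rows $v_1,\ldots,v_N$ independently and uniformly. Let $\mathcal N_k$ be the ball of radius $\log^2n$ around $v_k$ in $G$. If two balls meet, return $\hat z=0$.
\item For each $k\ne l$, find a set $B_{kl}$ with $\mathcal N_k\subseteq B_{kl}\subseteq[n]\setminus\mathcal N_l$ that cuts as few edges of $G$ as possible.
\item Keep the sets $B_{kl}$ for which $|B_{kl}\cap B_{12}|\ge|B_{kl}|\,|B_{12}|/n$.
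\item Let $n\hat z_u$ be the size of the smallest kept set that contains $u$. If there is none, put $\hat z_u=1$.
\end{enumerate}
\end{alg}

Step 2 consists of maximum flow computations, so the running time is polynomial in $n$ and $N$.

\begin{definition}
For $z\in[0,1]^n$ and $t\in[0,1]$, put
\[
U_i^z(t)=\frac1n\sum_{u=1}^n\big(\one\{c(u)=i\}-p_i\big)\one\{z_u\le t\},\qquad
\|U^z\|^2=\sum_{i=1}^K\int_0^1U_i^z(t)^2\,dt .
\]
Let $R_j=(R_{uj})_{u\in[n]}$ be the vector of ranks of feature $j$. Define $T_j=\|U^{R_j/n}\|$ and $\hat T_j=\|U^{\hat z}\|$, where $\hat z$ is the output of Algorithm \ref{alg1} on the chain for $j$.
\end{definition}

Note that $\|U^{1-z}\|=\|U^z\|$, so reversing the ranks has no effect. The statistic $T_j$ is a $K$-sample Cram\'er--von Mises statistic. When the $j$th marginals of the classes agree, $\sqrt n\,T_j$ is distribution-free and converges to the norm of a Gaussian process, which has a continuous distribution (see \cite{kiefer}). Let $q$ be the $(1-\alpha/d)$-quantile of this limit. We select the features
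\begin{equation}\label{rule}
S=\Big\{j:\ \hat T_j>q\,n^{-1/2}+N^{-1/8}\max_k\hat T_k\Big\}.
\end{equation}
This rule uses only the class labels and at most $2d$ unweighted matchings.

\section{Theoretical Limits and Guarantees}\label{sec:theory}

We first define the size of a signal.

\begin{definition}
The \emph{marginal signal} $\theta_j\ge0$ and the \emph{joint signal} $\Delta\ge0$ are given by
\[
\theta_j^2=\sum_ip_i^2\int(F_{i[j]}-\bar F_{[j]})^2\,d\bar F_{[j]},\qquad
\Delta^2=\sum_ip_i\,\mathrm{KL}(F_i\,\|\,\bar F).
\]
Put $L=\{j:\theta_j>0\}$. A procedure that selects $S$ has power $\p(L\subseteq S)$ and FWER $\p(S\not\subseteq L)$.
\end{definition}

The set $L$ equals the signal set of \cite{gfs} whenever the latter exists. Pinsker's inequality gives $\theta_j\le\Delta$. It also shows that if $\Delta=o(n^{-1/2})$, then the data are within $o(1)$ in total variation of an i.i.d.\ sample from $\bar F$. In that case, when $L\ne\emptyset$, no procedure that controls the FWER at level $\alpha$ has power above $\alpha+o(1)$. For GFS the same failure occurs at much larger signals.

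\begin{thm}\label{lower}
Suppose that $\varepsilon:=\max_i\sup_{\bar f>0}|f_i/\bar f-1|=o(n^{-1/4})$. Then for every nonempty $C\subseteq[d]$, the total variation distance between the law of $M_C$ and the uniform law tends to zero. Consequently, GFS with any tree and any matching test selects the empty set with probability at least $1-\alpha-o(1)$.
\end{thm}

\begin{proof}
Shuffle the rows, call them $Z_1,\ldots,Z_n$, and condition on them. This fixes the matching. Put $g_i=p_i(f_i/\bar f-1)$. Let $\Q$ be the law of independent labels under which row $u$ has label $i$ with probability $p_i+g_i(Z_u)$, and let $\Q_0$ be the same law with all $g_i=0$. The true labels have law $\Q(\cdot\mid E)$, where $E$ is the event that the class sizes are $n_1,\ldots,n_K$. Under the null hypothesis they have law $\Q_0(\cdot\mid E)$.

Let $A$ be the vector that counts the edges carrying each unordered pair of labels. The sum $\sum_ug_i(Z_u)$ has mean zero and variance at most $n\varepsilon^2$. Every row lies on exactly one edge, so each entry of $\e_{\Q}A-\e_{\Q_0}A$ is a bounded linear combination of these sums plus $O(n\varepsilon^2)$. Hence the means of $A$, and those of the class sizes, differ by $o_P(\sqrt n)$ between $\Q$ and $\Q_0$.

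We use the multinomial local limit theorem in the following form. Let $\Sigma$ be a sum of $m$ independent vectors in $\{0,e_1,\ldots,e_k\}$ whose laws converge uniformly to a fixed law of full support. Then $m^{k/2}\p(\Sigma=a)-\varphi((a-\e\Sigma)/\sqrt m)\to0$ uniformly in $a\in\mathbb Z^k$, where $\varphi$ is the centered normal density with the limiting covariance. This follows by Fourier inversion, since each characteristic function is bounded by $e^{-c|t|^2}$ on $[-\pi,\pi]^k$. Applied to the edges and then to the rows, it gives
\[
\frac{\Q(A=a)}{\Q_0(A=a)}\to1,\qquad\frac{\Q(E)}{\Q_0(E)}\to1
\]
in probability. The first limit is uniform over possible values $a=\e_{\Q_0}A+O(\sqrt n)$.

The event $E$ is determined by $A$. Under $\Q_0(\cdot\mid E)$, the entries of $A$ have means within $O(1)$ of those under $\Q_0$, and variances $O(n)$ \cite[Proposition 2.2]{mukherjee}. The two conditional laws of $A$ are therefore $o_P(1)$ apart in total variation. Under both hypotheses $M_C$ is uniform given $A$, because rows of the same class are exchangeable. This proves the first claim. The second follows by taking $C=[d]$.
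\end{proof}

The positive results need one assumption, which involves neither smoothness nor independence of the features.
\begin{quote}
\textbf{(A)} The rows are independent, and each has a density on $[0,1]^d$ with values in $[1/b,b]$, for a constant $b\ge1$.
\end{quote}
We measure the error of a vector $z$ as an estimate of the ranks by
\[
\ell_j(z)=\min\Big\{\frac1n\sum_u\Big|z_u-\frac{R_{uj}}n\Big|,\ \frac1n\sum_u\Big|1-z_u-\frac{R_{uj}}n\Big|\Big\}.
\]

\begin{thm}\label{ranks}
Fix $d\ge3$, $b\ge1$ and $N\ge3$. For every feature $j$ and every chain for $j$, the output of Algorithm \ref{alg1} satisfies
\[
\limsup_{n\to\infty}\ \sup\ \e\,\ell_j(\hat z)\le\frac{4\log N}{N},
\]
where the supremum is over all laws satisfying \textup{(A)}. Consequently there is a sequence $N=N_n\to\infty$, with $N_n\le n$ and depending only on $d$, such that for every $b$ this supremum is at most $N_n^{-1/2}$ for all large $n$.
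\end{thm}

To prepare the proof, relabel the features so that $C_k=[d_k]$ with $1=d_1<d_2<d_3$. Write $M_k=M_{C_k}$ and $x_u=X_{u1}$, and put
\[
r=1/\lceil n^{1/d_3}\rceil,\qquad W=nr,\qquad\nu=nr^{d_2}.
\]
Then $nr^{d_3}\asymp1$, and $\nu\asymp r^{d_2-d_3}$ grows like a positive power of $n$. An edge $uv$ \emph{crosses} $t$ if $x_u\le t<x_v$. The length of an edge is measured in the coordinates of its own matching. We write ``w.h.p.''\ for ``with probability tending to one, uniformly under (A)''. Implied constants may depend on $b$, $d$ and other fixed parameters.

Split $[0,1]$ into intervals of length $r/2$. The rows with $x_u$ in one interval form a \emph{half-slab}, and two adjacent half-slabs form a \emph{slab}. For a slab with interval $I$, tile $I\times[0,1]^{d_2-1}$ by $W/\nu$ cubes of side $r$, which we call \emph{cells}. A row lies in a cell if its first $d_2$ coordinates do. By Chernoff bounds, w.h.p.
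\begin{equation}\label{counts}
\begin{gathered}
\text{every half-slab has between $W/(4b)$ and $bW$ rows,}\\
\text{and every cell has at most $2b\nu$ rows.}
\end{gathered}
\end{equation}

\begin{prop}\label{expand}
Assume \textup{(A)}. For every $\eta>0$ there is $\gamma>0$ such that the following holds w.h.p. For every slab $V$ and every $B\subseteq V$ with $|B|\ge\eta W$ and $|V\setminus B|\ge\eta W$, at least $\gamma W$ edges of $G$ join $B$ to $V\setminus B$.
\end{prop}

\begin{proof}
The failure probabilities below are $e^{-cW}$ and there are fewer than $2/r$ slabs, so it suffices to treat one slab $V$. For $B\subseteq V$, let $y(B)$ be the least number of rows that must be added to or removed from $B$ to obtain the set of rows in a union of cells.

\emph{Step 1. For every $\zeta>0$ there is $\beta>0$ such that w.h.p.\ every $B$ that cuts fewer than $\beta W$ edges of $G[V]$ has $y(B)<\zeta W$.}

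Condition on the first $d_2$ columns, which determine $V$, $M_1$ and $M_2$. By Lemma \ref{components}, we may assume that \eqref{counts} holds and that $H=(M_1\cup M_2)[V]$ has at most $\beta W$ components. The graph $H$ has at most $2bW$ edges. A subset of $V$ is determined by the edges of $H$ that it cuts, together with one bit for each component. The number of subsets cutting fewer than $\beta W$ edges of $H$ is therefore at most
\begin{equation}\label{entropy}
\exp\{O(\beta\log(1/\beta))\,W\},
\end{equation}
where the implied constant depends only on $b$, for $\beta\le1/2$.

Fix one such subset $B$ with $y(B)\ge\zeta W$. Call a cell \emph{divided} if it has at least $\zeta\nu/2$ rows of each of $B$ and $V\setminus B$. A cell contributes at most $b\nu$ to $y(B)$, so at least $\zeta W/(2b\nu)$ cells are divided.

The coordinates in $C_3\setminus C_2$ are still independent across rows, with conditional densities in $[b^{-2},b^2]$. Let $Q$ be a divided cell, and let $Q'$ be a cube of the grid of mesh $r$ in $[0,1/2]^{d_3-d_2}$. Let $E(Q,Q')$ be the event that $Q\times Q'$ is the first cube of a pattern for $B$ in the direction of coordinate $d_3$, as defined in Lemma \ref{forced}. A pattern has a fixed number $m$ of cubes.

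A row of $Q$ falls in a given cube of the pattern with probability at least $c/\nu$. At most $C\nu$ rows can fall in the neighborhood that the pattern requires to be free of other rows, and each does so with probability at most $C/\nu$. Summing over the choices of the $m$ rows of the pattern gives
\[
\p(E(Q,Q'))\ge(\zeta\nu/2-m)^m(c/\nu)^m(1-C/\nu)^{C\nu},
\]
which is bounded below by a positive constant. There are $\asymp\nu$ choices of $Q'$, so the expected number of these events is at least a constant times $W$.

The events depend on only $O(W)$ rows, and moving one row changes $O(1)$ of them. By the bounded differences inequality \cite{mcd}, at least half the expected number occur, except with probability $e^{-c_1W}$. By Lemma \ref{forced}, each event that occurs gives an edge of $M_3$ between $B$ and $V\setminus B$, and each edge arises at most $m$ times. Thus $B$ cuts at least $c_2W$ edges of $M_3[V]$, except with probability $e^{-c_1W}$. The constants $c_1,c_2>0$ do not depend on $\beta$. Choose $\beta<c_2$ so small that \eqref{entropy} is at most $e^{c_1W/2}$, and take a union bound.

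\emph{Step 2. For every $\xi\in(0,1/2]$ there is $c_3>0$ such that w.h.p.\ every union of a fraction between $\xi$ and $1-\xi$ of the cells cuts at least $c_3W$ edges of $M_1[V]$.}

Now condition only on the first column, and assume the half-slab bounds in \eqref{counts}. Since $M_1$ pairs consecutive order statistics, $M_1[V]$ has at least $|V|/2-1$ edges. Fix such a union of cells. The rows of $V$ fall in it independently, with probabilities in $[\xi/b^2,1-\xi/b^2]$. The edges are therefore cut independently, each with probability at least $\xi/b^2$. A Chernoff bound gives the claim for this union, except with probability $e^{-cW}$. There are only $2^{W/\nu}=e^{o(W)}$ unions of cells.

\emph{Step 3.} We may assume $\eta\le1$. Apply Step 2 with $\xi=\eta/(4b)$, and then Step 1 with $\zeta=\min(\eta,c_3)/2$. Let $B$ be as in the proposition, and suppose that it cuts fewer than $\beta W$ edges. Then $B$ differs by fewer than $\zeta W$ rows from the set $B'$ of rows in some union of cells. Both $B'$ and $V\setminus B'$ have at least $\eta W/2$ rows, so by \eqref{counts} each occupies at least a fraction $\xi$ of the cells. Hence $B'$ cuts at least $c_3W$ edges of $M_1[V]$, and $B$ cuts at least $c_3W/2$ of them. We may take $\gamma=\min(\beta,c_3/2)$.
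\end{proof}

\begin{proof}[Proof of Theorem \ref{ranks}]
Let $\gamma_0$ be the constant of Proposition \ref{expand} for $\eta=1/(8b)$. By Lemma \ref{gap}, we can fix $\lambda\ge1$ so that, for large $n$ and every $t$,
\begin{equation}\label{cross}
\text{at most $\gamma_0W/2$ edges of $G$ longer than $\lambda r$ cross $t$.}
\end{equation}
Indeed, $M_3$ has $O(\lambda^{1-d_3}W)$ such edges, $M_2$ has $O(r^{1-d_2})=o(W)$, and $M_1$ has at most one.

Fix $0<\epsilon<\min\{\gamma_0/6,1/(8b)\}$. Given $B\subseteq[n]$, call $t\in[0,1]$ \emph{full} if at most $\epsilon W$ rows with $|x_u-t|\le\lambda r$ lie outside $B$. Call it \emph{empty} if at most $\epsilon W$ such rows lie inside $B$. At most $4\lambda+3$ slabs meet the window $[t-\lambda r,t+\lambda r]$. Let $0<\eta\le\epsilon/(4\lambda+3)$ be arbitrary, and let $\gamma$ be the corresponding constant of Proposition \ref{expand}. We work on the event that \eqref{counts}, Lemma \ref{longest} and both instances of the proposition hold.

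\emph{Step 1: the balls.} Partition a slab $V$ as follows. Grow a ball in the remaining part of $G[V]$ until the number of edges leaving it is at most $\gamma/(4b)$ times its size, remove it, and repeat. Each growth step multiplies the size by at least $1+\gamma/(12b)$, so every part has diameter $O(\log n)$. At most $\gamma W/2$ edges are cut in total.

By Proposition \ref{expand}, every union of parts either has fewer than $\eta W$ rows or misses fewer than $\eta W$ rows of $V$. Since $|V|\ge3\eta W$, some single part misses fewer than $\eta W$ rows. Call it the \emph{core} of $V$. Consecutive slabs share more than $2\eta W$ rows, so their cores intersect.

If $v_k$ lies in a core, then for large $n$ the ball $\mathcal N_k$ contains the cores of all slabs that meet the window around $x_{v_k}$. In that case $x_{v_k}$ is full for $\mathcal N_k$. At most $2\eta n$ rows lie in no core, and $\eta$ is arbitrary, so $x_{v_k}$ is full for $\mathcal N_k$ w.h.p. By Lemma \ref{longest}, every $u\in\mathcal N_k$ satisfies
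\[
|x_u-x_{v_k}|\le\rho:=n^{-1/(7d)}\log^2n .
\]
The points $x_{v_k}$ are w.h.p.\ at least $1/\log n$ apart, so the balls are disjoint.

\emph{Step 2: the cuts.} Let $B=B_{kl}$, $a=x_{v_k}$ and $a'=x_{v_l}$. Suppose that $a<a'$, the other case being symmetric. For $B$, the point $a$ is full and $a'$ is empty. The set $\{u:x_u\le(a+a')/2\}$ separates the two balls and cuts $O(W)$ edges, by \eqref{counts} and \eqref{cross}. Hence $B$ cuts $O(W)$ edges.

Call a slab \emph{mixed} if it has at least $\eta W$ rows in $B$ and at least $\eta W$ outside $B$. Each edge lies in at most two slabs, so Proposition \ref{expand} shows that only $O(1)$ slabs are mixed. Consecutive unmixed slabs have the same majority. Therefore every $t$ whose window meets no mixed slab is full or empty. This excludes only $O(1)$ intervals of length $O(r)$.

We claim that
\begin{equation}\label{left}
\text{if $t<a'-\rho$ is full, then no $t'<t-2\lambda r$ is empty.}
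\end{equation}
Suppose otherwise. The half-slab containing $t'$ lies mostly outside $B$, and a half-slab within $[t-r,t]$ lies mostly inside $B$. Between them, two adjacent half-slabs form a slab with at least $W/(8b)$ rows on each side. So $B$ cuts at least $\gamma_0W$ edges that have both ends in $\{x_u\le t\}$.

The set $B\cup\{u:x_u\le t\}$ still separates the balls, and it cuts none of those edges. Every edge that it newly cuts crosses $t$ and has both ends outside $B$. By \eqref{cross} and the fullness of $t$, there are at most $\gamma_0W/2+3\epsilon W<\gamma_0W$ such edges. This contradicts the minimality of $B$ and proves \eqref{left}. In the same way,
\begin{equation}\label{right}
\text{if $t>a+\rho$ is empty, then no $t'>t+2\lambda r$ is full.}
\end{equation}

Now suppose that some $t'$ is empty and some $t>t'+2\lambda r$ is full. Then $t\ge a'-\rho$ by \eqref{left}, and $t'\le a+\rho$ by \eqref{right}. Some point within $O(r)$ of $(a+a')/2$ is full or empty, and it contradicts \eqref{left} or \eqref{right} respectively. So no such pair exists.

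Let $t^*$ be the supremum of the full points. Then $a\le t^*\le a'+2\lambda r$. With $O(1)$ exceptions, each slab is unmixed, and its midpoint is full if it lies to the left of $t^*$ and empty otherwise. Thus $B$ differs from $\{u:x_u\le t^*\}$ in at most $2\eta n+O(W)$ rows. Since $\eta$ is arbitrary, the difference is $o_P(n)$.

\emph{Step 3: the output.} The normalized ranks of $v_1,\ldots,v_N$ converge in law to $N$ independent uniform points of $[0,1]$. By Step 2, each $B_{kl}$ is, up to $o_P(n)$ rows, an initial or final segment of the true order that ends between $v_k$ and $v_l$. The relative sizes of these segments are bounded away from $0$ and $1$ in probability. Two initial segments are positively correlated, as are two final segments, while an initial and a final segment are negatively correlated. So w.h.p.\ the algorithm keeps exactly the sets with the orientation of $B_{12}$.

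One kept set ends in each gap between consecutive sampled rows. Hence $\ell_j(\hat z)\le2g+o_P(1)$, where $g$ is the largest of the $N+1$ spacings of their normalized ranks. For uniform points, $\e g=(N+1)^{-1}\sum_{i=1}^{N+1}i^{-1}\le2\log N/N$. This proves the first claim.

For large $N$ we have $4\log N/N<N^{-1/2}$. Choose increasing integers $n(N)\ge N$ such that the supremum with $b=N$ is at most $N^{-1/2}$ for all chains and all $n\ge n(N)$. The sequence $N_n=\max\{N:n(N)\le n\}$ gives the second claim.
\end{proof}

An average error $o(n)$ in the ranks could be far too large for inference at scale $n^{-1/2}$ if it were aligned with the class labels. It is harmless here because Algorithm \ref{alg1} does not see the labels.

\begin{thm}\label{select}
Let $K$ and $d\ge3$ be fixed, assume \textup{(A)}, and take $N=N_n$ from Theorem \ref{ranks}. For any tree and every feature $j$,
\begin{equation}\label{close}
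\hat T_j=T_j+O_P\big(N^{-1/4}(n^{-1/2}+\Delta)\big).
\end{equation}
Moreover, the rule \eqref{rule} has the following properties.
\begin{enumerate}
\item If $\Delta=O(\max_j\theta_j+n^{-1/2})$, its FWER is at most $\alpha+o(1)$.
\item If $\theta_*:=\min_{j\in L}\theta_j$ satisfies $\sqrt n\,\theta_*\to\infty$ and $\Delta=O(\theta_*)$, its power tends to one.
\end{enumerate}
\end{thm}

\begin{proof}
There are finitely many chains, so it suffices to prove \eqref{close} for a fixed one. Let $\tilde z$ be whichever of $\hat z$ and $1-\hat z$ attains the minimum in $\ell_j(\hat z)$. The pair $(\tilde z,R_j/n)$ is label-blind in the sense of Lemma \ref{blind}. That lemma and Theorem \ref{ranks} give
\begin{equation}\label{process}
\|U^{\tilde z}-U^{R_j/n}\|=O_P\big(N^{-1/4}(n^{-1/2}+\Delta)\big),
\end{equation}
and \eqref{close} follows.

Next put $z_u=\bar F_{[j]}(X_{uj})$. Then $\|\e U^z\|=\theta_j$, and $\e\|U^z-\e U^z\|^2\le K/n$ because the rows are independent. By the Glivenko--Cantelli argument, $\max_u|z_u-R_{uj}/n|\to0$ in probability. Lemma \ref{blind} for the pair $(z,R_j/n)$, together with \eqref{close}, yields
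\begin{equation}\label{mean}
\hat T_j=\theta_j+O_P(n^{-1/2})+o_P(\Delta).
\end{equation}

Write $\hat T=\max_k\hat T_k$. Under the hypothesis of (1), equation \eqref{mean} gives $\Delta=O_P(\hat T+n^{-1/2})$. By \eqref{close}, $|\hat T_j-T_j|\le N^{-1/8}(\hat T+n^{-1/2})$ with probability tending to one. On this event, $j\in S$ implies $\sqrt n\,T_j>q-N^{-1/8}$. For $j\notin L$ this has probability $\alpha/d+o(1)$, and a union bound proves (1).

Under the hypotheses of (2), equation \eqref{mean} gives $\hat T_j=\theta_j+o_P(\theta_*)$. Since $\max_j\theta_j\le\Delta=O(\theta_*)$, the threshold in \eqref{rule} is $o_P(\theta_*)$. Every $j\in L$ is therefore selected with probability tending to one.
\end{proof}

Fixed distributions that satisfy (A) and have a nonempty signal set meet both hypotheses. On this class, Theorem \ref{select} thus contains the guarantee of \cite[Theorem 1]{gfs}. The false discovery rate is controlled as well, since it is at most the FWER.

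\section{Examples}\label{sec:ex}

\subsection{The Location and Scale Settings}
Let $d\ge3$. Fix a nonempty $L\subseteq[d]$, let $0<\theta\le1/(2K)$, and put
\[
f_i(x)=\prod_{j\in L}\big(1+i\theta h(x_j)\big),\qquad x\in[0,1]^d .
\]
The choice $h(x)=\cos\pi x$ changes the means of the features in $L$. The choice $h(x)=\cos2\pi x$ keeps their means and changes their variances. These are bounded analogues of the first two simulation designs in \cite{gfs}.

In both cases (A) holds with $b=2^d$. The quantities $\varepsilon$, $\Delta$ and $\theta_j$ for $j\in L$ are all of order $\theta$. Suppose that
\[
n^{-1/2}\ll\theta\ll n^{-1/4}.
\]
By Theorem \ref{lower}, each of the $2^d-1$ matchings is asymptotically uniform, and GFS with any matching test has power at most $\alpha+o(1)$. By Theorem \ref{select}, the rule \eqref{rule} has power tending to one and FWER at most $\alpha+o(1)$.

\subsection{Comparison with the Kruskal--Wallis Test}
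The simulations in \cite{gfs} find the Kruskal--Wallis test \cite{kw} more sensitive than GFS to weak location shifts. Its statistic for feature $j$ is
\[
\frac{12n^2}{n+1}\sum_i\frac1{p_i}\Big(\int_0^1U_i^z(t)\,dt\Big)^2,\qquad z=R_j/n .
\]
This expression is unchanged when $z$ is replaced by $1-z$. Suppose that (A) holds and $\Delta=O(n^{-1/2})$. Then \eqref{process} and \eqref{mean} show that substituting $\hat z$ for $z$ changes the statistic by $o_P(1)$. Three matchings therefore reproduce the local power of the Kruskal--Wallis test.

\subsection{Comparison with the Likelihood Ratio Test}
Apart from the direction of each axis, the matchings lose no local information about differences between the classes. This includes differences in dependence. Let $f$ be a fixed density as in (A), with distribution $F$. Let $h_1,\ldots,h_K$ be continuous on $[0,1]^d$ with $\int h_if=0$, and put $\bar h=\sum_ip_ih_i$.

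\begin{cor}
Let $d\ge3$. Consider testing $f_1=\cdots=f_K=f$ against $f_i=f\,\{1+(h_i-\bar h)/\sqrt n\}$. Under both hypotheses, the log-likelihood ratio of the full data is within $o_P(1)$ of a statistic computed from the labels, the matchings used in \eqref{rule}, and one bit per feature that gives the orientation of $\hat z$.
\end{cor}

\begin{proof}
Under the null hypothesis, a Taylor expansion shows that the log-likelihood ratio equals
\[
\frac1{\sqrt n}\sum_i\sum_u\big(\one\{c(u)=i\}-p_i\big)h_i(X_u)-\frac12\sum_ip_i\int(h_i-\bar h)^2f+o_P(1),
\]
and that the two hypotheses are contiguous. As before, we may fix the chains. Put $\hat X_{uj}=F_{[j]}^{-1}(\tilde z_u)$, where $\tilde z$ is the correctly oriented output for feature $j$. By Theorem \ref{ranks}, $n^{-1}\sum_u|\hat X_u-X_u|\to0$ in probability. The errors $e_u=h_i(\hat X_u)-h_i(X_u)$ therefore satisfy $n^{-1}\sum_ue_u^2\to0$ in probability.

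Under the null hypothesis these errors are exchangeable. Given their unordered values, $n^{-1/2}\sum_u(\one\{c(u)=i\}-p_i)e_u$ has mean zero and variance at most $(n-1)^{-1}\sum_ue_u^2$. So replacing $X_u$ by $\hat X_u$ changes the display by $o_P(1)$. Contiguity transfers this to the alternative.
\end{proof}

\section{Discussion}\label{sec:disc}

In the setting studied here, GFS loses sensitivity because it treats each matching separately. No choice of matching test or tree takes it below $n^{-1/4}$, while combining nested matchings reaches $n^{-1/2}$. These results concern the information carried by the graphs. An analyst who holds the raw data can rank the columns directly, and we do not propose Algorithm \ref{alg1} as a substitute for that.

The positive results have several limitations. The dimension is fixed, the constants deteriorate quickly with it, and the sequence $N_n$ is not explicit. Assumption (A) excludes the Gaussian designs of \cite{gfs}. Theorem \ref{select} does not control the FWER when the joint signal is much larger than both $n^{-1/2}$ and every marginal signal, and it does not guarantee power for a feature whose signal is much weaker than the joint one. Finally, we do not know the best rate attainable with two nested matchings. Their union is a collection of cycles, so the expansion argument does not apply.

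\section{Appendix}

\subsection{Technical Results}
In Lemmas \ref{gap} and \ref{forced}, $M$ is a minimum matching of points in $[0,1]^k$ with $k\le d$, and we identify rows with points.

\begin{lem}\label{gap}
There is an integer $\kappa=\kappa(d)$ such that every set of diameter at most $\ell/2$ contains at most $\kappa$ rows whose edge is longer than $\ell$. Consequently:
\begin{enumerate}
\item for $\ell\le r$, the number of edges longer than $\ell$ with an end in a given slab is $O(r\ell^{-k})$;
\item for $k\ge2$, the number of edges longer than $\ell$ that cross a given $t$ is $O(\ell^{1-k})$.
\end{enumerate}
\end{lem}

\begin{proof}
Cover the unit sphere by $\kappa$ sets of angular diameter at most $60^\circ$. Suppose that $|u-v|\le\ell/2$, that the edges $uu'$ and $vv'$ are longer than $\ell$, and that the directions of $u'-u$ and $v'-v$ lie in the same set. The difference of these two vectors is no longer than the longer of them. Hence
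\[
|u-v|+|u'-v'|\le2|u-v|+\max(|u-u'|,|v-v'|)<|u-u'|+|v-v'|,
\]
which contradicts minimality. Statement (1) follows by covering the slab. For (2), an edge with length in $(\ell,2\ell]$ that crosses $t$ has an end in the strip $|x-t|\le2\ell$. This strip is covered by $O(\ell^{1-k})$ sets of diameter $\ell/2$. Now sum over dyadic lengths.
\end{proof}

\begin{lem}\label{forced}
Put $m=3\kappa+1$, and let $B$ be a set of rows. Consider cubes $Q_i=Q_1+3d(i-1)r\,e$ of side $r$, for $1\le i\le m$, where $e$ is a coordinate vector. Call them a \emph{pattern} for $B$ if each contains exactly one row, the row in $Q_i$ belongs to $B$ exactly when $i$ is odd, and no other row lies within distance $6dmr$ of their union. In a pattern, some edge of $M$ joins one of its rows in $B$ to one of its rows outside $B$.
\end{lem}

\begin{proof}
The pattern has diameter at most $3dmr$. By Lemma \ref{gap}, at most $\kappa$ of its rows are matched to rows outside it. View each edge inside the pattern as an interval of indices. Two such intervals cannot overlap, since pairing their four ends in consecutive order would save at least $6dr-4\sqrt d\,r>0$.

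Suppose that every inside edge joins indices of the same parity. Then each interval has an interior index, and the row at that index must be matched outside the pattern. So there are at most $\kappa$ inside edges, and $m\le3\kappa$. This is a contradiction.
\end{proof}

The next two lemmas use the following inequality \cite{et}. Consider events indexed by tuples of rows, each depending only on its own rows, whose probabilities sum to $\mu$. By independence,
\begin{equation}\label{disjoint}
\p(\text{$y$ of the events occur on pairwise disjoint tuples})\le\mu^y/y!\le(e\mu/y)^y .
\end{equation}

\begin{lem}\label{longest}
Under \textup{(A)}, w.h.p.\ every edge of every $M_C$ has length at most $n^{-1/(7d)}$.
\end{lem}

\begin{proof}
Let $k=|C|$, $a=n^{-1/k}$ and $\delta=a^{7/6}$. Tile $[0,1]^k$ by cubes of side $s\asymp a^{2/3}$. W.h.p.\ each cube contains at least $cn^{1/3}$ rows. The expected number of pairs closer than $\delta$ with an end in a given cube is $O(n^2s^k\delta^k)=O(n^{1/6})$. By \eqref{disjoint}, w.h.p.\ each cube meets at most $n^{1/4}$ edges shorter than $\delta$. By Lemma \ref{gap}, each cube then contains a row whose edge has length in $[\delta,2\sqrt k\,s]$.

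Suppose that an edge $ww'$ has length $D>a^{1/7}$, and let $o$ be its midpoint. Take an edge $uv$ as above with $u$ in the cube containing $o$. The parallelogram law gives
\[
|u-w|+|u-w'|\le\sqrt{D^2+4|u-o|^2}\le D+O(s^2/D),
\]
and the same bound holds for $v$. The two other pairings of $u,v,w,w'$ thus have average length at most $D+O(s^2/D)$. Since $s^2/D=O(a^{25/21})=o(\delta)$, this is less than $D+|u-v|$. This contradicts minimality.
\end{proof}

\begin{lem}\label{components}
Under \textup{(A)}, for every $\beta>0$, w.h.p.\ the graph $(M_1\cup M_2)[V]$ has at most $\beta W$ components for every slab $V$.
\end{lem}

\begin{proof}
Let $s=n^{-1/d_2}=o(r)$, and let $A$ be a large constant. Call an edge of $M_1$ \emph{long} if its length exceeds $A/n$, and an edge of $M_2$ \emph{long} if its length exceeds $As$. The edges of $M_1$ are disjoint intervals, so at most $W/A+2$ long ones have an end in $V$. By Lemma \ref{gap}, $O(W/A^{d_2})$ long edges of $M_2$ have an end in $V$, with a constant independent of $A$.

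Every component is a path or an alternating cycle, where a doubled edge counts as a cycle. Each path, including a single row, is incident to an edge that leaves $V$. Such an edge is long, or has an end within $As$ of an endpoint of the slab's interval. W.h.p.\ there are $O(Ans)=o(W)$ rows that close to the endpoints, for every slab. Also, by \eqref{counts}, at most $2bW/A$ cycles have more than $A$ rows. For $A$ large, the paths, these cycles and the cycles containing a long edge together number at most $\beta W/2$.

It remains to count cycles with $2k\le A$ rows and no long edge. Consider an ordered tuple of $2k$ rows of $V$ that satisfies the length constraints of such a cycle. Following the cycle and omitting its last $M_2$-edge confines the first coordinates to a set of volume at most $r(2A/n)^k(2As)^{k-1}$. The $k$ disjoint $M_2$-edges confine the remaining coordinates in $C_2$ to a set of volume at most $(2As)^{k(d_2-1)}$. The expected number of such tuples is therefore
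\[
O\big(n^{2k}\,r\,n^{-k}s^{kd_2-1}\big)=O(rn^{1/d_2})=o(W),
\]
because $d_2\ge2$. Distinct cycles are disjoint, so \eqref{disjoint} with $y=\lceil\beta W/2\rceil$ and a union bound over the slabs complete the proof.
\end{proof}

\begin{lem}\label{blind}
Call a pair of vectors $z,z'\in[0,1]^n$ \emph{label-blind} if it is computed from the data by a possibly randomized rule that commutes, in distribution, with permutations of the rows. For such a pair,
\[
\|U^z-U^{z'}\|^2=O_P\big(n^{-1}+\Delta^2\big)\cdot\frac1n\sum_u|z_u-z_u'| .
\]
\end{lem}

\begin{proof}
Let $e_u(t)=\one\{z_u\le t\}-\one\{z'_u\le t\}$ and $w(t)=\sum_u|e_u(t)|$, so that $\int_0^1w=\sum_u|z_u-z_u'|$. Put $D_i(t)=n(U_i^z-U_i^{z'})(t)$.

Let $\p_0$ be the law under which the rows are i.i.d.\ from $\bar F$. Under $\p_0$ the pairs $(z_u,z_u')$ are exchangeable, and we condition on their unordered values. Then $D_i(t)$ is the difference of two centered hypergeometric variables, each with at most $w(t)$ draws. Hoeffding's inequality \cite{hoeffding} gives $\p_0(D_i(t)^2>yw(t))\le4e^{-y/2}$, and hence $\e_0\exp\{D_i(t)^2/(4w(t))\}\le5$. Here and below, $0/0=0$. The variable
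\[
Y=\frac{\sum_i\int_0^1D_i(t)^2\,dt}{K\int_0^1w(t)\,dt}
\]
is a weighted average of the ratios $D_i(t)^2/w(t)$, with weights fixed by the conditioning. By Jensen's inequality, $\e_0e^{Y/4}\le5$.

The true law $\p$ satisfies $\mathrm{KL}(\p\,\|\,\p_0)=n\Delta^2$. The Donsker--Varadhan inequality $\e\psi\le\mathrm{KL}(\p\,\|\,\p_0)+\log\e_0e^{\psi}$ now gives $\e Y\le4(n\Delta^2+\log5)$. The lemma follows, since
\[
\|U^z-U^{z'}\|^2=\frac{KY}{n}\cdot\frac1n\sum_u|z_u-z_u'| . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{acp}
E. Arias-Castro and B. Pelletier, On the consistency of the crossmatch test, \emph{Journal of Statistical Planning and Inference}, 171, 184--190, 2016.

\bibitem{awerbuch}
B. Awerbuch, Complexity of network synchronization, \emph{Journal of the ACM}, 32, 804--823, 1985.

\bibitem{bb1}
B. B. Bhattacharya, A general asymptotic framework for distribution-free graph-based two-sample tests, \emph{Journal of the Royal Statistical Society B}, 81, 575--602, 2019.

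\bibitem{bb2}
B. B. Bhattacharya, Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs, \emph{Annals of Statistics}, 48, 2879--2903, 2020.

\bibitem{ckt}
B. Chandra, H. Karloff and C. Tovey, New results on the old $k$-opt algorithm for the traveling salesman problem, \emph{SIAM Journal on Computing}, 28, 1998--2029, 1999.

\bibitem{et}
P. Erd\H{o}s and P. Tetali, Representations of integers as the sum of $k$ terms, \emph{Random Structures and Algorithms}, 1, 245--261, 1990.

\bibitem{gfs}
S. Ghosh, S. Mukherjee, D. Agarwal, Y. He, M. Song and X. Pei, Feature selection in high-dimensional spaces using graph-based methods, arXiv:2108.12682.

\bibitem{hsj}
T. Hashimoto, Y. Sun and T. Jaakkola, Metric recovery from directed unweighted graphs, \emph{Proceedings of AISTATS}, 2015.

\bibitem{hoeffding}
W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{Journal of the American Statistical Association}, 58, 13--30, 1963.

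\bibitem{js}
J. Janssen and A. Smith, Reconstruction of line-embeddings of graphons, \emph{Electronic Journal of Statistics}, 16, 331--407, 2022.

\bibitem{kanekar}
R. R. Kanekar, Power properties of the two-sample test based on the nearest neighbors graph, arXiv:2504.10719, 2025.

\bibitem{kiefer}
J. Kiefer, $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.\ Mises tests, \emph{Annals of Mathematical Statistics}, 30, 420--447, 1959.

\bibitem{kw}
W. H. Kruskal and W. A. Wallis, Use of ranks in one-criterion variance analysis, \emph{Journal of the American Statistical Association}, 47, 583--621, 1952.

\bibitem{vla}
U. von Luxburg and M. Alamgir, Density estimation from unweighted $k$-nearest neighbor graphs: a roadmap, \emph{Advances in Neural Information Processing Systems}, 26, 2013.

\bibitem{mcd}
C. McDiarmid, On the method of bounded differences, \emph{Surveys in Combinatorics}, 148--188, 1989.

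\bibitem{meins}
N. Meinshausen, Hierarchical testing of variable importance, \emph{Biometrika}, 95, 265--278, 2008.

\bibitem{mukherjee}
S. Mukherjee, D. Agarwal, N. R. Zhang and B. B. Bhattacharya, Distribution-free multisample tests based on optimal matchings with applications to single cell genomics, \emph{Journal of the American Statistical Association}, 117, 627--638, 2022. Numbering follows arXiv:1906.04776.

\bibitem{rosen}
P. R. Rosenbaum, An exact distribution-free test comparing two multivariate distributions based on adjacency, \emph{Journal of the Royal Statistical Society B}, 67, 515--530, 2005.

\end{thebibliography}
\end{document}
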